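\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\eps}{\varepsilon}

\title{Sharp convergence rates of a stabilized sequential quadratic programming method at degenerate minimizers \\ on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamakawa and Oka proposed a stabilized sequential quadratic programming (SQP) method on Riemannian manifolds and proved its global convergence without constraint qualifications. We study how fast it converges to a minimizer that has no Lagrange multiplier, for smooth problems in dimension $d$ with $d-1$ regular equality constraints and one inequality constraint. The rate is governed by the order $q$ to which the inequality vanishes along the curve defined by the equalities, and by the contact of the retraction with that curve. Suppose that the Hessian approximations are bounded. If the contact has type $(m,n)$ with $n<q$, then every run converging to the minimizer needs $\Theta(\eps^{-(q-n)/(m-1)})$ iterations to reduce the Karush--Kuhn--Tucker (KKT) residual to $\eps$. If the contact has order at least $q$, then $O(\log^2(1/\eps))$ iterations suffice. For Hessian approximations that may grow like the multipliers, we find the best possible exponent in the first case. Examples show that the gap between polynomial and polylogarithmic counts can separate the projection retraction from the exponential map, and a Euclidean formulation from a Riemannian formulation of the same problem.
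\end{abstract}

{\bf keywords:} Riemannian stabilized SQP method, degenerate problem, convergence rate, lower bound, retraction

\section{Introduction}
This paper is concerned with problems of the form
\begin{align}\label{P}
\mathop{\mbox{minimize}}_{x\in\M}\quad f(x)\qquad \mbox{subject to}\quad g(x)=0,\quad h(x)\ge 0,
\end{align}
where $\M$ is a connected and complete Riemannian manifold of dimension $d$, and $f,h\colon\M\to\R$ and $g\colon\M\to\R^{d-1}$ are of class $C^\infty$. When $d=1$, there is no equality constraint. The equalities leave one degree of freedom, and we are interested in minimizers at which the KKT conditions fail.

Stabilized SQP methods go back to Wright~\cite{Wright}. Their local theory gives fast convergence without constraint qualifications, but it starts from a KKT point satisfying a second-order condition; see~\cite{FS,GKR,WWH}. A globally convergent version was developed by Gill and Robinson~\cite{GR}. Recently, Yamakawa and Oka~\cite{YO} proposed a Riemannian stabilized SQP (RSSQP) method, which combines the stabilized subproblem with an Armijo search on the augmented Lagrangian along an arbitrary retraction. They proved that a bounded run has an accumulation point that is a KKT point, an approximate KKT point, or a stationary point of the constraint violation. They left rates of convergence for future work. The second alternative is the one that allows the method to reach minimizers without multipliers, and the local theory above says nothing about it.

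Curved constraints can force a line search to reject full steps, as observed by Maratos~\cite{Maratos}. For singular equations, Fischer, Izmailov, and Solodov~\cite{FIS} gave conditions under which Newton's method nevertheless accepts full steps and converges linearly. In the opposite direction, Jarre~\cite{Jarre} showed that line-search methods need exponentially many steps, in terms of the dimension, to follow the curved valley of the Chebyshev--Rosenbrock function. The idea of counting the steps needed to follow a narrow valley comes from that work. Algebraic rates for a multiplier method with fixed parameters, on convex problems without multipliers, appear in~\cite[Example~4.8]{Ess}; here the penalty parameter decreases at least geometrically, and the cost arises between its updates. On manifolds, Newton's method converges quadratically to a nondegenerate critical point for every retraction~\cite{AMS}. Local analyses of Riemannian SQP methods also assume regularity~\cite{OOT,SO}, and retractions of higher order have been used for higher-order methods~\cite{GL}.

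In this study, we show that the retraction decides the rate of the RSSQP method at a degenerate minimizer. Let $q$ be the order to which $h$ vanishes along the curve $\Gamma=\{g=0\}$. Suppose that a tangent step of length $|t|$, taken at distance $v\ge|t|$ from the minimizer, leaves $\Gamma$ by an amount of order $|t|^mv^{n-m}$; Definition~\ref{def:contact} makes this precise. The generic case is $m=n=2$. Let $N(\eps)$ be the number of iterations needed to reduce the KKT residual of~\cite{YO} to $\eps$. For runs that converge to the minimizer, we prove the following.
\begin{description}
\item[{\rm (i)}] If $n<q$, then $N(\eps)=\Theta(\eps^{-(q-n)/(m-1)})$ for every choice of Hessian approximations permitted by the assumptions of~\cite{YO}. If the contact has order at least $q$, then $N(\eps)=O(\log^2(1/\eps))$ for every such choice.
\item[{\rm (ii)}] Let $n<q$, and allow the Hessian approximations to grow like the multipliers, as they do in the experiments of~\cite{YO}. Then $N(\eps)=\Omega(\eps^{-2(q-n)/(2m-1)})$, and an explicit choice attains this bound up to a logarithmic factor.
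\item[{\rm (iii)}] Let $n<q$. Polynomial lower bounds persist, along a sequence of tolerances, if the penalty parameter is reduced by arbitrarily large factors. They also persist for any step sizes in $(0,1]$ that keep the merit function below its value at the last parameter update.
\end{description}
For the exponential map and real-analytic data, item~(i) covers every local minimizer of~\eqref{P} at which $\rmD g$ is surjective and the KKT conditions fail. We are not aware of an earlier sharp rate for a stabilized SQP method at such a point.

Section~\ref{sec:pre} defines the minimizers and the contact types that we treat, and Section~\ref{sec:method} recalls the method. The rates are established in Section~\ref{sec:rates}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. Three proofs are deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ and $\dist$ for the Riemannian norm and distance, and $[t]_+=\max\{t,0\}$. The relation $s\asymp t$ means that $s/t$ lies between two positive constants. We fix a $C^\infty$ retraction $R\colon T\M\to\M$. The Lagrange function is $L(x,y,z)=f(x)-y^\top g(x)-zh(x)$. For $z\ge0$ and $\theta\in(0,1)$, we put
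\[
V(x)\coloneqq|g(x)|+[-h(x)]_+,\qquad S(x,y,z)\coloneqq\|\grad_xL(x,y,z)\|+|zh(x)|,
\]
and $r\coloneqq V+S$, $\Phi_\theta\coloneqq V+\theta S$, $\Psi_\theta\coloneqq\theta V+S$. The KKT conditions are equivalent to $r=0$.

\begin{definition}\label{def:min}
Let $q\ge2$ be an integer. A point $x^*$ is a degenerate minimizer of order $q$ if $g(x^*)=0$, $\rmD g(x^*)$ is surjective, and the curve $\Gamma=\{g=0\}$ has a regular parametrization $\chi$ near $x^*=\chi(0)$ such that, for some $a>0$,
\[
f(\chi(v))=f(x^*)-av+O(v^2),\qquad h(\chi(v))=-v^q+O(|v|^{q+1}).
\]
\end{definition}

Such a point is a strict local minimizer. It is not a KKT point, because the derivative of $L$ along $\chi'(0)$ equals $-a$ for all $(y,z)$.

Conversely, let the data be real analytic, and let $x^*$ be a local minimizer that is not a KKT point and at which $\rmD g$ is surjective. Then $h\circ\chi$ and its derivative vanish at $0$, since otherwise the active gradients would be linearly independent. Also $(f\circ\chi)'(0)\ne0$, since otherwise the KKT conditions would hold with $z=0$. By minimality and analyticity, $h\circ\chi$ is negative on the side where $f$ decreases and vanishes to finite order. Hence Definition~\ref{def:min} applies after rescaling $v$.

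The departure of the retraction from $\Gamma$ is measured by
\[
W(v,t)\coloneqq g\big(R_{\chi(v)}(t\chi'(v))\big),
\]
which is $O(t^2)$ for every retraction.

\begin{definition}\label{def:contact}
Let $2\le m\le n$ be integers. The contact of $R$ with $\Gamma$ has type $(m,n)$ if
\[
W(v,t)=t^m\kappa(v,t)+O\big(|t|^m(|v|+|t|)^{n-m+1}\big),
\]
where $\kappa$ is a homogeneous polynomial map of degree $n-m$, and some $\iota\in\R^{d-1}$ satisfies $\iota^\top\kappa(v,t)>0$ whenever $v>0$ and $-v\le t\le0$. The contact has order at least $q$ if $W(v,t)=O(t^2(|v|+|t|)^{q-2})$ or if $d=1$.
\end{definition}

For $m=n$, the condition on $\kappa$ says only that it is a nonzero constant. In particular, the type is $(2,2)$ exactly when $\partial_t^2W(0,0)\ne0$. For the exponential map, the next proposition covers all cases. Its proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:exp}
Let $R=\Exp$. If the geodesic curvature of $\Gamma$ vanishes at $x^*$ to order exactly $n-2$, then the contact has type $(2,n)$. If it vanishes to order at least $q-2$, then the contact has order at least $q$.
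\end{proposition}

\section{RSSQP method}\label{sec:method}
We state Algorithms~1 and~2 of~\cite{YO} for problem~\eqref{P}, with the dual variables eliminated from the subproblem. The method uses constants $\beta,\mu,\theta\in(0,1)$ and nonempty compact convex sets $Y\subset\R^{d-1}$ and $Z\subset[0,\infty)$. It starts from $x_0\in\M$, $(y_0,z_0)=(\widehat y_0,\widehat z_0)\in Y\times Z$, and $\sigma_0,\phi_0,\psi_0,\gamma_0>0$. We write $r_k\coloneqq r(x_k,y_k,z_k)$ and
\[
F_k(x)\coloneqq f(x)+\frac{|g(x)-\sigma_k\widehat y_k|^2}{2\sigma_k}+\frac{[\sigma_k\widehat z_k-h(x)]_+^2}{2\sigma_k}.
\]
Iteration $k$ consists of three steps.
\begin{description}
\item[{\rm Step 1:}] Choose a self-adjoint operator $H_k$. With $f,g,h$ and their derivatives evaluated at $x_k$, let $p_k\in T_{x_k}\M$ minimize
\begin{align}\label{model}
\rmD f[\xi]+\frac12\langle H_k\xi,\xi\rangle+\frac{|g+\rmD g[\xi]-\sigma_k\widehat y_k|^2}{2\sigma_k}+\frac{[\sigma_k\widehat z_k-h-\rmD h[\xi]]_+^2}{2\sigma_k}.
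\end{align}
Put $\widetilde y=\widehat y_k-(g+\rmD g[p_k])/\sigma_k$ and $\widetilde z=[\widehat z_k-(h+\rmD h[p_k])/\sigma_k]_+$.
\item[{\rm Step 2:}] Set $x_{k+1}=R_{x_k}(\alpha_kp_k)$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ satisfying
\begin{align}\label{armijo}
F_k(R_{x_k}(\alpha p_k))\le F_k(x_k)+\mu\alpha\,\rmD F_k(x_k)[p_k].
\end{align}
\item[{\rm Step 3:}] Perform the first applicable update below, if any. Quantities not mentioned keep their values.
\begin{description}
\item[{\rm (U1)}] Suppose that $(\widetilde y,\widetilde z)\in Y\times Z$, and that $\Phi_\theta\le\phi_k/2$ or $\Psi_\theta\le\psi_k/2$ at $(x_{k+1},\widetilde y,\widetilde z)$. Set both multiplier pairs to $(\widetilde y,\widetilde z)$. Halve $\phi_k$ if the first inequality holds, and halve $\psi_k$ otherwise.
\item[{\rm (U2)}] Suppose that $\|\grad F_k(x_{k+1})\|\le\gamma_k$. Set $y_{k+1}=\widehat y_k-g(x_{k+1})/\sigma_k$ and $z_{k+1}=[\widehat z_k-h(x_{k+1})/\sigma_k]_+$, and project them onto $Y\times Z$ to obtain $(\widehat y_{k+1},\widehat z_{k+1})$. Halve $\gamma_k$, and set
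\begin{align}\label{sigma}
\sigma_{k+1}=\min\{\sigma_k/2,\ r_k^{3/2}\}.
\end{align}
\end{description}
\end{description}
Update (U1) combines Steps~4.1 and~4.2 of~\cite{YO}, and (U2) is Step~4.3. We consider infinite runs with $r_k>0$ for all $k$, and we define $N(\eps)\coloneqq\inf\{k;\ r_k\le\eps\}$. Thus $N(\eps)$ counts the iterations before the residual test of~\cite{YO} is passed.

We always require $H_k+\sigma_k^{-1}\rmD g(x_k)^*\rmD g(x_k)\succeq\nu^{-1}\mathrm{Id}$ for some $\nu>0$, together with one of the bounds
\[
\text{(H1)}\quad\|H_k\|\le\nu,\qquad\qquad\text{(H2)}\quad\|H_k\|\le\nu(1+|y_k|+z_k).
\]
Condition (H1) is assumption (A2) of~\cite{YO}, and it implies (H2). The experiments of~\cite{YO} use the Hessian of $L$ with its small eigenvalues raised to a positive constant. This choice satisfies (H2) along bounded runs.

We use one result from~\cite{YO}, namely Proposition~4.2: under (H1), a bounded run performs (U1) or (U2) infinitely often. It also holds under (H2). Indeed, if there were only finitely many updates, then $(y_k,z_k)$ would be eventually constant, and (H1) would hold with a larger $\nu$.

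A run of the method just described is called \emph{standard}. The lower bounds hold for a larger class. A \emph{generalized run} may replace~\eqref{sigma} by any $\sigma_{k+1}\in(0,\sigma_k/2]$. It may also replace the Armijo rule by any $\alpha_k\in(0,1]$ such that
\begin{align}\label{nonmono}
F_k(x_{k+1})\le F_k(x_{k'}),
\end{align}
where $k'\le k$ is the first iteration after the latest update, or $k'=0$ if there has been none. This includes exact line searches on $(0,1]$. It also includes nonmonotone searches~\cite{GLL} whose memory is cleared at each update.

\section{Convergence rates of the RSSQP method}\label{sec:rates}
Throughout this section, we impose the following assumption.

\begin{assumption}\label{ass}
The point $x^*$ is a degenerate minimizer of order $q$. The run is a generalized run that satisfies {\rm(H2)}, converges to $x^*$, and performs {\rm(U2)} infinitely often.
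\end{assumption}

A run converging to $x^*$ performs (U1) only finitely often, since otherwise $x^*$ would be a KKT point with multipliers in $Y\times Z$. The last condition of Assumption~\ref{ass} is therefore automatic for standard runs. If it fails for a generalized run converging to $x^*$, then the multipliers are eventually constant, and $N(\eps)=\infty$ for small $\eps$.

Let $k_1<k_2<\cdots$ be the indices $k$ for which iteration $k-1$ performs (U2) after the last (U1). \emph{Stage $j$} consists of the iterations $k_j\le k<k_{j+1}$. The multipliers and parameters are constant during a stage. All statements below are meant for sufficiently large $j$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the problem and the run, but not on $j$ or $k$.

\subsubsection*{Coordinates and scaling}
Since $\rmD g(x^*)$ is surjective, there is a chart $(v,w)\in\R\times\R^{d-1}$ centered at $x^*$ in which $w=g(x)$ and $\chi(v)=(v,0)$. We put
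\[
e\coloneqq-h,\qquad b\coloneqq\partial_we(0,0),\qquad B\coloneqq1+|b|^2.
\]
There are smooth maps $e_1$ and $e_2$, with $e_1(0)=1$ and $e_2(0,0)=b$, such that
\begin{align}\label{exp-e}
e(v,w)=v^qe_1(v)+e_2(v,w)^\top w,\qquad\partial_ve=qv^{q-1}(1+O(|v|))+O(|w|).
\end{align}
In particular, near $x^*$ we have
\begin{align}\label{growth}
[v]_+^q\le CV(x),\qquad f(x^*)-f(x)\le C([v]_++|w|).
\end{align}
The scale and the reduction factor of stage $j$ are
\[
\rho_j\coloneqq\Big(\frac{aB\sigma_{k_j-1}}{q}\Big)^{1/(2q-1)},\qquad\tau_j\coloneqq\frac{\sigma_{k_j}}{\sigma_{k_j-1}}\in(0,1/2].
\]
Thus $\rho_{j+1}=\tau_j^{1/(2q-1)}\rho_j$. Within a stage we drop the index from $\rho,\tau,\sigma,\widehat y,\widehat z$, so that $\sigma=\tau q\rho^{2q-1}/(aB)$. We use the scaled coordinates
\[
X=(u,\omega)\coloneqq(v/\rho,\ w/\rho^q),
\]
and we denote the scaled iterates by $X_k=(u_k,\omega_k)$ for $k_j\le k\le k_{j+1}$.

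Define $\bar f\coloneqq(f-f(x^*))/(a\rho)$, $\bar e\coloneqq(e+\sigma\widehat z)/\rho^q$, and $\bar y\coloneqq\sigma\widehat y/\rho^q=O(\rho)$. By~\eqref{exp-e},
\begin{align}\label{limit}
\bar f(X)=-u+O(\rho),\qquad\bar e(X)=u^q+b^\top\omega+O(\rho)
\end{align}
in the $C^2$ norm on every bounded set. The scaled merit function of stage $j$ is
\[
G_j(X)\coloneqq\frac{\sigma(F_k-f(x^*))}{\rho^{2q}}=\frac{\tau q}{B}\bar f(X)+\frac12|\omega-\bar y|^2+\frac12[\bar e(X)]_+^2.
\]
On bounded sets, its gradient is Lipschitz continuous uniformly in $j$, and it is within $O(\rho)$ in the $C^1$ norm of
\[
G(X;\tau)\coloneqq-\frac{\tau q}{B}u+\frac12|\omega|^2+\frac12[u^q+b^\top\omega]_+^2.
\]

\subsubsection*{Location of the iterates}
The test in (U2) determines where each stage starts.

\begin{lemma}\label{lem:start}
As $j\to\infty$, we have $X_{k_j}\to(1,-b/B)$ and $\rho_j^{q-1}z_{k_j}\to a/q$. Moreover, $|y_{k_j}|\le C\rho_j^{1-q}$ and $r_{k_j}\le C\rho_j+\gamma_{k_j-1}$.
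\end{lemma}

\begin{proof}
Write $(v,w)$, $y$, and $z$ for the values at $k_j$, and put $\sigma'=\sigma_{k_j-1}$. At $x_{k_j}$ we have $\grad_xL=\grad F_{k_j-1}$, whose norm is at most $\gamma_{k_j-1}\to0$. Hence
\[
z\,\partial_ve\to a,\qquad\partial_wf-y+z\,\partial_we\to0.
\]
Since $\partial_ve\to0$, it follows that $z\to\infty$ and $y=z(b+o(1))$. The sets $Y$ and $Z$ are bounded, so the formulas in (U2) give
\[
e=\sigma'z(1+o(1)),\qquad w=-\sigma'z(b+o(1)).
\]
By~\eqref{exp-e}, we obtain $v^q=\sigma'zB(1+o(1))$. Thus $|w|=O(|v|^q)$, and consequently $qzv^{q-1}\to a$. Both $v^q$ and $v^{q-1}$ are positive, so $v>0$. Multiplying the two relations gives $v^{2q-1}=\rho_j^{2q-1}(1+o(1))$. The assertions now follow by substitution; for the last one, $V=O(\rho_j^q)$ and $ze=O(\rho_j)$.
\end{proof}

By Lemma~\ref{lem:start} and~\eqref{nonmono},
\begin{align}\label{level}
G_j(X_k)\le G_j(X_{k_j})=\frac{1-2\tau q}{2B}+o(1)\qquad(k_j\le k\le k_{j+1}).
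\end{align}

\begin{lemma}\label{lem:conf}
The following assertions hold.
\begin{description}
\item[{\rm (i)}] For $k_j\le k\le k_{j+1}$, we have $V(x_k)\le C\rho_j^q$, $u_k\le C$, and $|\omega_k|\le C$.
\item[{\rm (ii)}] For $k_j\le k<k_{j+1}$, we have $r_k\ge c\rho_j$.
\item[{\rm (iii)}] If the run uses~\eqref{sigma}, then $\tau_j=1/2$, and $u_k\ge c$ for $k_j\le k\le k_{j+1}$.
\end{description}
\end{lemma}

\begin{proof}
Put $V=V(x_k)\le1$. By~\eqref{level},~\eqref{growth}, and $\sigma\le C\rho^{2q-1}$,
\[
V^2\le C\rho^{2q}+C\sigma[f(x^*)-f(x_k)]_+\le C\big(\rho^{2q}+\rho^{2q-1}V^{1/q}\big).
\]
Hence $V/\rho^q$ is bounded, and~\eqref{growth} gives item~(i).

Suppose that item~(ii) fails, so that $r_k/\rho_j\to0$ along some sequence. Since $z_k=z_{k_j}\asymp\rho^{1-q}$ and $|z_ke(x_k)|\le r_k$, we have $e(x_k)=o(\rho^q)$. Together with item~(i) and~\eqref{exp-e}, this shows that $X_k$ is bounded. Passing to a subsequence, let $X_k\to(u,\omega)$ and $\tau_j\to\tau_\infty$. Then $u^q+b^\top\omega=0$. Moreover, $\partial_vL\to0$, while~\eqref{exp-e} and Lemma~\ref{lem:start} give $\partial_vL\to-a+au^{q-1}$. Thus $|u|=1$ and $|b^\top\omega|=1$. It follows that $b\ne0$ and $|\omega|^2\ge1/|b|^2>1/B$. Therefore $G(u,\omega;\tau_\infty)>(1-2\tau_\infty q)/(2B)$, which contradicts~\eqref{level}.

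At the last iteration $k$ of stage $j$, item~(ii) gives $r_k^{3/2}\ge c\rho_j^{3/2}$, whereas $\sigma_k\le C\rho_j^3$. Hence~\eqref{sigma} yields $\tau_{j+1}=1/2$. For $\tau=1/2$, the right-hand side of~\eqref{level} tends to $(1-q)/(2B)<0$. Thus $f(x^*)-f(x_k)\ge c\rho$ throughout the stage. Now~\eqref{growth} and item~(i) give $u_k\ge c$.
\end{proof}

\subsubsection*{Search direction and retraction}
For an iteration of stage $j$, write $p_k=(p_v,p_w)$ in the chart, and define
\begin{gather*}
P=(P_u,P_\omega)\coloneqq(p_v/\rho,\ p_w/\rho^q),\qquad A\coloneqq\sigma\rho^{2-2q}\langle H_k\partial_v,\partial_v\rangle,\\
D\coloneqq-\nabla G_j(X_k)^\top P,\qquad|P|_A^2\coloneqq(1+A)P_u^2+|P_\omega|^2.
\end{gather*}
The next lemma shows that $H_k$ affects the leading part of $P_u$ only through the scalar $A$. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:dir}
Let $K$ be a compact subset of $\{u>0\}$, and let $X_k=(u,\omega)\in K$. Then the following assertions hold, with constants depending on $K$.
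\begin{description}
\item[{\rm (i)}] We have $0<A\le C\rho^{2-q}$, and $A\le C\rho$ under {\rm(H1)}. Moreover, $|P|_A\le C$ and
\begin{align}\label{Pu}
(BA+q^2u^{2q-2})P_u=q(\tau-u^{2q-1})+O(\rho).
\end{align}
\item[{\rm (ii)}] We have $D\ge\frac12|P_\omega|^2-CP_u^2$.
\item[{\rm (iii)}] If $\tau=1/2$, then
\[
D\ge c|P|_A^2,\qquad|\partial_\omega G_j(X_k)|\le C|P|_A,\qquad|\nabla G_j(X_k)|\le C\sqrt{1+A}\,|P|_A.
\]
\end{description}
\end{lemma}

In the chart, $R_x(\xi)-x-\xi$ is smooth and is $O(|\xi|^2)$. Its derivative with respect to $w$ is $O(|\xi|^2)$, and its derivative with respect to $\xi_w$ is $O(|\xi|)$. Its $w$-component therefore equals
\[
W(v,\xi_v)+O(|w||\xi|^2+|\xi_w||\xi|).
\]
Consequently, for $X_k\in K$ and $\alpha\in(0,1]$, the point $R_{x_k}(\alpha p_k)$ has scaled coordinates $X_k+\alpha P+\zeta$, where
\begin{align}
\zeta_u&=O\big(\rho\alpha^2P_u^2+\rho^{2q-1}\alpha^2|P_\omega|^2\big),\label{zu}\\
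\zeta_\omega&=\rho^{-q}W(\rho u,\rho\alpha P_u)+O(\rho\alpha^2|P|^2).\label{zw}
\end{align}
If the contact has type $(m,n)$, then
\begin{align}\label{Lam}
\rho^{-q}W(\rho u,\rho\alpha P_u)=\Lambda(\alpha P_u)^m\big(\kappa(u,\alpha P_u)+O(\rho)\big),\qquad\Lambda\coloneqq\rho^{n-q}.
\end{align}
For $n<q$, the factor $\Lambda$ tends to infinity, and this is what makes the stages long.

\subsubsection*{Length of a stage}
For contact of type $(m,n)$ with $n<q$, we define
\[
\lambda_1\coloneqq\frac{q-n}{m-1},\qquad\lambda_2\coloneqq\frac{2(q-n)}{2m-1},\qquad\lambda_3\coloneqq\frac{q-n}{m}.
\]

\begin{proposition}\label{prop:low}
Let the contact have type $(m,n)$ with $n<q$. Choose $\lambda$ in any of the following ways:
\begin{description}
\item[{\rm (a)}] $\lambda=\lambda_1$, provided that {\rm(H1)} holds;
\item[{\rm (b)}] $\lambda=\lambda_2$, provided that every step satisfies~\eqref{armijo};
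\item[{\rm (c)}] $\lambda=\lambda_3$, with no further condition.
\end{description}
Then stage $j$ begins with at least $c\rho_j^{-\lambda}$ consecutive iterations at which $u_k\ge\bar u\coloneqq(3/4)^{1/(2q-1)}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:start}, the stage starts at $u=1+o(1)$. It ends at $u=\tau^{1/(2q-1)}(1+o(1))<\bar u$. Let $k_j+\ell$ be the first index of the stage or its endpoint with $u_k<\bar u$. All sums below run over $k_j\le k<k_j+\ell$. For these $k$, Lemma~\ref{lem:conf} places $X_k$ in a fixed compact subset of $\{u>0\}$.

Put $s_k\coloneqq-\alpha_kP_u$. Since $u_k^{2q-1}-\tau\ge1/4$, equation~\eqref{Pu} gives
\begin{align}\label{sk}
\frac{c\alpha_k}{1+A}\le s_k\le\frac{u_k}{q}+O(\rho)\le u_k.
\end{align}
In particular, $\alpha_k\le C\rho^{2-q}s_k$, so~\eqref{zu} yields $u_{k+1}=u_k-s_k(1+O(\rho))$. The point $X_{k_j+\ell}$ is therefore bounded, and
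\begin{align}\label{sum}
c\le\sum s_k\le C.
\end{align}

On the compact set $\{\bar u\le u\le C,\ 0\le s\le u\}$ we have $\iota^\top\kappa(u,-s)\ge c$. Hence~\eqref{zw} and~\eqref{Lam} imply
\[
(-1)^m\iota^\top(\omega_{k+1}-\omega_k)\ge c\Lambda s_k^m-C\alpha_k|P_\omega|-Cs_k.
\]
We sum these inequalities. The left-hand side telescopes to a bounded quantity. By~\eqref{sum} and H\"older's inequality,
\begin{align}\label{key}
c\Lambda\ell^{1-m}\le\Lambda\sum s_k^m\le C\Big(1+\sum\alpha_k|P_\omega|\Big).
\end{align}
It remains to estimate the last sum.

In case~(a), inequality~\eqref{sk} gives $\alpha_k\le Cs_k$. The sum is thus bounded, and $\ell\ge c\Lambda^{1/(m-1)}$.

In case~(b), we have $\mu\sum\alpha_kD\le G_j(X_{k_j})-G_j(X_{k_j+\ell})\le C$. Since $\alpha_kP_u^2\le Cs_k$, Lemma~\ref{lem:dir}(ii) and~\eqref{sum} give $\sum\alpha_k|P_\omega|^2\le C$. By the Cauchy--Schwarz inequality, the last sum in~\eqref{key} is at most $C\sqrt\ell$. Hence $\ell\ge c\Lambda^{2/(2m-1)}$.

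In case~(c), the sum is at most $C\ell$, and $\ell\ge c\Lambda^{1/m}$.
\end{proof}

To attain the exponent $\lambda_2$, we use
\begin{align}\label{damp}
H_k=\min\big\{\sigma_k^{-(1+\lambda_2)/(2q-1)},\ 1+z_k\big\}\,\mathrm{Id},
\end{align}
which satisfies (H2). For $m=n$, the power of $\sigma_k$ is $-1/(2m-1)$ and does not depend on $q$.

\begin{proposition}\label{prop:up}
For a standard run, the number $k_{j+1}-k_j$ is at most
\begin{description}
\item[{\rm (i)}] $C\rho_j^{-\lambda_1}$, if the contact has type $(m,n)$ with $n<q$ and {\rm(H1)} holds;
\item[{\rm (ii)}] $C\rho_j^{-\lambda_2}\log(1/\rho_j)$, if the contact has type $(m,n)$ with $n<q$ and $H_k$ is given by~\eqref{damp};
\item[{\rm (iii)}] $C\log(1/\rho_j)$, if the contact has order at least $q$ and {\rm(H1)} holds.
\end{description}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:conf}, we have $\tau=1/2$, and the scaled iterates lie in a fixed box $K\subset\{u>0\}$. In case~(iii), we put $m=2$ and $\Lambda=1$. Then, in all three cases,
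\begin{align}\label{zeta}
|\zeta_u|\le C\alpha^2|P|^2,\qquad|\zeta_\omega|\le C\Lambda|\alpha P_u|^m+C\alpha^2|P|^2.
\end{align}

We first relate the merit function to the test in (U2). For $u>0$, the minimum of $G(u,\omega;1/2)$ over $\omega$ is $(u^{2q}-qu)/(2B)$, attained only at $\omega=-bu^q/B$. Since $G$ is convex in $\omega$, its only stationary point in $\{u>0\}$ is its minimizer $X^\circ$ on that set, at which $u^{2q-1}=1/2$. We may assume that $X^\circ$ is interior to $K$. Near $X^\circ$ we have $u^q+b^\top\omega>0$, so $G_j\to G(\cdot\,;1/2)$ there in the $C^2$ norm. The Hessian of $G$ at $X^\circ$ is the sum of $\operatorname{diag}(q(q-1)u^{2q-2}/B,\,I)$ and a positive semidefinite matrix. Hence $G_j$ is uniformly strongly convex on a fixed ball around $X^\circ$, and this ball contains the minimizer of $G_j$ on $K$. On the rest of $K$, both $|\nabla G_j|$ and $G_j-\min_KG_j$ lie between positive constants. It follows that
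\begin{align}\label{PL}
\Delta_k\coloneqq G_j(X_k)-\min_KG_j\asymp|\nabla G_j(X_k)|^2.
\end{align}
Both $\gamma_k$ and $\sigma_k$ are eventually halved at each update, so $\gamma_k\asymp\rho^{2q-1}$. Moreover, $\|\grad F_k\|\le C\rho^{1-q}|\nabla G_j|$. The stage therefore ends no later than the first $k>k_j$ with
\begin{align}\label{stop}
\Delta_k\le c\rho^{6q-4}.
\end{align}

Next, we bound the step size from below. Let $\eta\in(0,1)$, and suppose that
\begin{align}\label{accept}
\alpha\le\eta,\qquad\Lambda|\alpha P_u|^{m-1}\le\eta\sqrt{1+A}.
\end{align}
Then $\Lambda|\alpha P_u|^m\le\eta\alpha|P|_A$. By~\eqref{zeta}, we have $|\zeta_\omega|\le C\eta\alpha|P|_A$ and $|\alpha P+\zeta|\le C\alpha|P|_A$. Using the Lipschitz continuity of $\nabla G_j$, the bound $|\partial_uG_j|\le C$, and Lemma~\ref{lem:dir}(iii), we obtain
\begin{align*}
G_j(X_k+\alpha P+\zeta)&\le G_j(X_k)-\alpha D+C|\zeta_u|+C|P|_A|\zeta_\omega|+C\alpha^2|P|_A^2\\
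&\le G_j(X_k)-(1-C\eta)\alpha D.
\end{align*}
We fix $\eta$ so that $C\eta\le1-\mu$. Then every $\alpha$ satisfying~\eqref{accept} passes the test~\eqref{armijo}.

In cases~(i) and~(iii), $A$ is bounded. With $T\coloneqq\Lambda^{1/(m-1)}$, we obtain $\alpha_k\ge c\min\{1,1/(T|P|)\}$. Lemma~\ref{lem:dir}(iii) and~\eqref{PL} give $|P|^2\ge c\Delta_k$, and hence
\[
\Delta_{k+1}\le\Delta_k-c\alpha_k|P|^2\le\Delta_k-c\min\{\Delta_k,\ \sqrt{\Delta_k}/T\}.
\]
While $\Delta_k\ge T^{-2}$, each iteration decreases $\sqrt{\Delta_k}$ by at least $c/T$. Afterward, $\Delta_k$ decreases geometrically. Thus~\eqref{stop} holds after $O(T+\log(1/\rho))$ iterations, which proves items~(i) and~(iii).

In case~(ii), we have $1+\lambda_2<q-1$ and $z_k\asymp\rho^{1-q}$, so the minimum in~\eqref{damp} is attained by its first entry. Hence $A\asymp\rho^{-\lambda_2}=\Lambda^{2/(2m-1)}$. Equation~\eqref{Pu} gives $|P_u|\le C/A$, and therefore $\Lambda|P_u|^{m-1}\le C\sqrt A$. By~\eqref{accept}, we have $\alpha_k\ge c$. Lemma~\ref{lem:dir}(iii) and~\eqref{PL} now yield $\Delta_{k+1}\le(1-c\rho^{\lambda_2})\Delta_k$, and item~(ii) follows from~\eqref{stop}.
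\end{proof}

We can now state the two main theorems.

\begin{theorem}\label{thm:low}
Suppose that Assumption~{\rm\ref{ass}} holds and that the contact has type $(m,n)$ with $n<q$. Let $\lambda$ be chosen as in Proposition~{\rm\ref{prop:low}}. Then
\[
\limsup_{k\to\infty}\,k^{1/\lambda}\dist(x_k,x^*)>0,\qquad\limsup_{\eps\downarrow0}\,\eps^\lambda N(\eps)>0.
\]
In particular, the run does not converge R-linearly. If it uses~\eqref{sigma}, then both upper limits can be replaced by lower limits.
\end{theorem}

\begin{proof}
Let $k$ be the last of the iterations supplied by Proposition~\ref{prop:low} in stage $j$. Then $k\ge c\rho_j^{-\lambda}$ and $\dist(x_k,x^*)\ge c\rho_j$, which gives the first assertion. Since $\rho_j$ decreases to zero, Lemma~\ref{lem:conf}(ii) gives $r_k\ge c\rho_j$ for all $k<k_{j+1}$. Hence $N(c\rho_j/2)\ge k_{j+1}$, which gives the second assertion.

Under~\eqref{sigma}, Lemma~\ref{lem:conf}(iii) gives $\rho_{j-1}\asymp\rho_j$. Thus every index $k$ of stage $j$ satisfies $k\ge c\rho_j^{-\lambda}$. It also satisfies $\dist(x_k,x^*)\ge c\rho_j$ and $r_k\ge c\rho_j$. These inequalities prove the last assertion.
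\end{proof}

\begin{theorem}\label{thm:sharp}
Consider a standard run that converges to a degenerate minimizer $x^*$ of order $q$. The following assertions hold as $k\to\infty$ and $\eps\downarrow0$.
\begin{description}
\item[{\rm (i)}] If the contact has type $(m,n)$ with $n<q$ and {\rm(H1)} holds, then
\[
N(\eps)\asymp\eps^{-\lambda_1},\qquad\dist(x_k,x^*)\asymp k^{-1/\lambda_1},\qquad V(x_k)\asymp k^{-q/\lambda_1}.
\]
\item[{\rm (ii)}] If the contact has type $(m,n)$ with $n<q$ and {\rm(H2)} holds, then $N(\eps)\ge c\eps^{-\lambda_2}$. For the choice~\eqref{damp}, we also have $N(\eps)\le C\eps^{-\lambda_2}\log(1/\eps)$.
\item[{\rm (iii)}] If the contact has order at least $q$ and {\rm(H1)} holds, then $N(\eps)\le C\log^2(1/\eps)$ and $\dist(x_k,x^*)\le C\exp(-c\sqrt k)$.
\end{description}
\end{theorem}

\begin{proof}
Assumption~\ref{ass} holds, and Lemma~\ref{lem:conf} gives $\rho_j\asymp2^{-j/(2q-1)}$. By the same lemma and~\eqref{growth}, we have $\dist(x_k,x^*)\asymp\rho_j$ and $V(x_k)\asymp\rho_j^q$ throughout stage $j$. Lemma~\ref{lem:start} and $\gamma_{k_j-1}\asymp\rho_j^{2q-1}$ give $r_{k_j}\le C\rho_j$. Summing the bounds of Proposition~\ref{prop:up}, we find that $k_{j+1}$ is at most $C\rho_j^{-\lambda_1}$, $C\rho_j^{-\lambda_2}\log(1/\rho_j)$, and $Cj^2$ in the three respective cases. This proves the upper bounds. The lower bounds follow from Theorem~\ref{thm:low} and $V(x_k)\asymp\dist(x_k,x^*)^q$.
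\end{proof}

\section{Examples}\label{sec:ex}
Theorem~\ref{thm:sharp} assumes that the run converges to $x^*$. The next proposition supplies such runs in all the examples below. We write $J\coloneqq\frac12|g|^2+\frac12[-h]_+^2$. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:conv}
Suppose that the only feasible point is a degenerate minimizer $x^*$, that $J$ has compact sublevel sets, and that $|f|\le C(1+\sqrt J)$. Consider standard runs satisfying {\rm(H2)}.
\begin{description}
\item[{\rm (i)}] Every run either converges to $x^*$ or has $\inf_kr_k>0$.
\item[{\rm (ii)}] If $x^*$ is the only stationary point of $J$, then every run converges to $x^*$.
\item[{\rm (iii)}] With the other parameters fixed, every run with $x_0$ sufficiently close to $x^*$ and $\sigma_0$ sufficiently small converges to $x^*$.
\end{description}
\end{proposition}

Unless stated otherwise, the counts below refer to standard runs under (H1) that converge to $x^*$. By item~(i), the lower bounds on $N(\eps)$ hold for the remaining standard runs as well.

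\subsubsection*{Quadratic constraints}
Let $\M=\R^d$ with $d\ge3$, let $R_x(\xi)=x+\xi$, and write $x=(t_1,\dots,t_d)$. Consider
\begin{align}\label{chain}
f=-t_1,\qquad g_i=t_{i+1}-t_i^2\quad(1\le i<d),\qquad h=-t_d.
\end{align}
Chains of this kind are classical examples of large \L ojasiewicz exponents; see, for example,~\cite{Kollar}. The only feasible point is $0$. With $\chi(v)=(v,v^2,v^4,\dots)$, it has order $q=2^{d-1}$, and the contact has type $(2,2)$. From $|t_d|\le\sqrt{2J}$ when $t_d>0$, $t_d\ge-|g_{d-1}|$, and $t_i^2\le t_{i+1}+|g_i|$, we obtain $|x|\le C(1+\sqrt J)$.

A stationary point of $J$ satisfies
\[
t_1g_1=0,\qquad g_{i-1}=2t_ig_i\quad(1<i<d),\qquad g_{d-1}=-[t_d]_+.
\]
If $t_d\le0$, then $g=0$, and so $x=0$. Suppose that $t_d>0$, so that $g_{d-1}<0$. If $t_{i+1}>0$ and $g_i<0$, then $t_i\ne0$. For $i>1$ we also have $t_i\ge g_{i-1}=2t_ig_i$, which forces $t_i>0$ and $g_{i-1}<0$. By downward induction, $t_1g_1\ne0$, a contradiction.

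Proposition~\ref{prop:conv}(ii) therefore applies. For every starting point, every choice of parameters, and every sequence $\{H_k\}$ satisfying (H1), the method converges on~\eqref{chain} with
\[
N(\eps)\asymp\eps^{-(2^{d-1}-2)}.
\]
Under (H2), we still have $N(\eps)\ge c\eps^{-2(2^{d-1}-2)/3}$.

\subsubsection*{Dependence on the retraction}
Let $\M$ be the flat torus $\mathbb S^1\times\mathbb S^1$ with angles $(\vartheta_1,\vartheta_2)$, and let $q\ge4$ be even. Consider
\[
f=-\sin\vartheta_1,\qquad g=\sin(\vartheta_2-2\vartheta_1),\qquad h=-(2-\cos\vartheta_1-\cos\vartheta_2)^{q/2}.
\]
The only feasible point is $(0,0)$. It has order $q$, with $\chi(v)=(c_0v,2c_0v)$ and $c_0=\sqrt{2/5}$. Since $\Gamma$ is a geodesic, the exponential map gives $N(\eps)=O(\log^2(1/\eps))$.

The projection retraction, which is of second order~\cite{AM}, adds $\arctan\xi_i$ to $\vartheta_i$. For this retraction,
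\[
W(v,t)=\sin\big(\arctan(2c_0t)-2\arctan(c_0t)\big)=-2c_0^3t^3+O(|t|^5).
\]
The contact has type $(3,3)$, and $N(\eps)\asymp\eps^{-(q-3)/2}$.

For $2\le m<q$, the retraction that adds $(\xi_1,\xi_2+\xi_1^m)$ to the angles agrees with $\Exp$ up to order $m-1$. Its contact has type $(m,m)$, so $N(\eps)\asymp\eps^{-(q-m)/(m-1)}$. As $q$ is arbitrary, no fixed order of agreement with the exponential map preserves the polylogarithmic bound.

\subsubsection*{Riemannian and Euclidean formulations}
For even $q\ge4$, consider minimizing $-t_2$ over the unit circle subject to $-(1-t_1)^{q/2}\ge0$. The only feasible point is $(1,0)$, and it has order $q$. If we take $\M=\mathbb S^1$, then $d=1$, and $N(\eps)=O(\log^2(1/\eps))$ for every retraction. If we take $\M=\R^2$, $g=|x|^2-1$, and $R_x(\xi)=x+\xi$, then the contact has type $(2,2)$, and $N(\eps)\asymp\eps^{-(q-2)}$. Thus the Riemannian formulation turns a polynomial count into a polylogarithmic one.

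A second-order correction for $g$ does not close this gap. It amounts to a retraction that equals $x+\xi-|\xi|^2x/(2|x|^2)$ away from the origin. For tangent steps from the circle, this retraction gives $g=|\xi|^4/4$. The contact has type $(4,4)$, so $N(\eps)\asymp\eps^{-(q-4)/3}$ for $q\ge6$.

\subsubsection*{Arbitrary compact manifolds}
Let $\M$ be compact with $d\ge2$, let $R$ be any smooth retraction, and let $q\ge4$ be even. In a chart $(t_1,\dots,t_d)$ centered at a point $x^*$, put $f=-t_1$, $g=(t_2,\dots,t_d)$, and $h=-(t_1^2+\dots+t_d^2)^{q/2}$ near $x^*$. Extend these functions smoothly so that $h<0$ away from $x^*$. If $\partial_t^2W(0,0)=0$, add $t_1^2$ to the first component of $g$; this adds $2$ to the first component of $\partial_t^2W(0,0)$. In either case the contact has type $(2,2)$, and $N(\eps)\asymp\eps^{-(q-2)}$. Hence, on every such manifold and for every retraction, arbitrarily large exponents occur.

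\section{Conclusion}\label{sec:con}
We determined the rate of the RSSQP method at minimizers without multipliers, for problems with one degree of freedom and the contact types of Definition~\ref{def:contact}. With bounded Hessian approximations, the iteration count is polylogarithmic when the contact has order at least $q$. When the contact has type $(m,n)$ with $n<q$, the count is polynomial with exponent $(q-n)/(m-1)$. In the latter case, the convergence theorem of~\cite{YO} cannot be strengthened to a linear rate by any of the changes to the Hessian approximation, the step size, or the penalty reduction considered here.

We have not shown that the exponent $\lambda_3$ is attained. Rates for problems with several degrees of freedom or several degenerate constraints also remain to be determined.

\begin{thebibliography}{99}
\bibitem{AMS} P.-A. Absil, R. Mahony, and R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
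\bibitem{AM} P.-A. Absil and J. Malick. Projection-like retractions on matrix manifolds. \emph{SIAM J. Optim.}, 22:135--158, 2012.
\bibitem{Ess} Essential multiplier methods for degenerate convex constraint representations. Preprint, arXiv:2612.42148.
\bibitem{FS} D. Fern\'andez and M. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. \emph{Math. Program.}, 125:47--73, 2010.
\bibitem{FIS} A. Fischer, A. F. Izmailov, and M. V. Solodov. Unit stepsize for the Newton method close to critical solutions. \emph{Math. Program.}, 187:697--721, 2021.
\bibitem{GKR} P. E. Gill, V. Kungurtsev, and D. P. Robinson. A stabilized SQP method: superlinear convergence. \emph{Math. Program.}, 163:369--410, 2017.
\bibitem{GR} P. E. Gill and D. P. Robinson. A globally convergent stabilized SQP method. \emph{SIAM J. Optim.}, 23:1983--2010, 2013.
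\bibitem{GLL} L. Grippo, F. Lampariello, and S. Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.}, 23:707--716, 1986.
\bibitem{GL} D. H. Gutman and G. Lobo. An invitation to higher-order Riemannian optimization: optimal and implementable methods. arXiv:2601.22126, 2026.
\bibitem{Jarre} F. Jarre. On Nesterov's smooth Chebyshev--Rosenbrock function. \emph{Optim. Methods Softw.}, 28, 2013.
\bibitem{Kollar} J. Koll\'ar. An effective \L ojasiewicz inequality for real polynomials. \emph{Period. Math. Hungar.}, 38:213--221, 1999.
\bibitem{Maratos} N. Maratos. \emph{Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems}. PhD thesis, University of London, 1978.
\bibitem{OOT} M. Obara, T. Okuno, and A. Takeda. Sequential quadratic optimization for nonlinear optimization problems on Riemannian manifolds. \emph{SIAM J. Optim.}, 32:822--853, 2022.
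\bibitem{SO} A. Schiela and J. Ortiz. An SQP method for equality constrained optimization on manifolds. arXiv:2005.06844, 2020.
\bibitem{Wright} S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. \emph{Comput. Optim. Appl.}, 11:253--275, 1998.
\bibitem{WWH} Y. Wu, Y. Wang, and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.
\bibitem{YO} Y. Yamakawa and M. Oka. A stabilized sequential quadratic programming method for degenerate nonlinear optimization problems on Riemannian manifolds. arXiv:2608.13298, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Choose $\chi$ with constant speed, and let $\mathbf k(v)=\nabla_{\chi'}\chi'(v)$. Suppose that $\mathbf k(v)=O(|v|^{n-2})$. In a chart, put $\delta(t)=\Exp_{\chi(v)}(t\chi'(v))-\chi(v+t)$. The geodesic equation gives
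\[
\delta''(t)=-\mathbf k(v+t)+O(|\delta(t)|+|\delta'(t)|),\qquad\delta(0)=\delta'(0)=0.
\]
By Gronwall's inequality, $|\delta|+|\delta'|=O(|t|(|v|+|t|)^{n-2})$. Integrating twice and using $g\circ\chi=0$, we obtain
\[
W(v,t)=-t^2\int_0^1(1-s)\,\rmD g(x^*)[\mathbf k(v+st)]\,ds+O\big(t^2(|v|+|t|)^{n-1}\big).
\]
Taking $n=q$ proves the second assertion.

For the first assertion, write $\mathbf k(v)=\mathbf k_0v^{n-2}+O(|v|^{n-1})$ with $\mathbf k_0\ne0$. Since $\mathbf k_0$ is orthogonal to $\chi'(0)$, the vector $\iota=-\rmD g(x^*)[\mathbf k_0]$ is nonzero. Definition~\ref{def:contact} then holds with $m=2$ and $\kappa(v,t)=\iota\int_0^1(1-s)(v+st)^{n-2}\,ds$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
After multiplying~\eqref{model} by $\sigma/\rho^{2q}$, we see that $P$ minimizes
\[
Q(P)=\frac{\tau q}{B}\nabla\bar f^\top P+\frac12P^\top\bar HP+\frac12|\omega-\bar y+P_\omega|^2+\frac12[\bar e+\nabla\bar e^\top P]_+^2,
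\]
where $\bar f$ and $\bar e$ are evaluated at $X_k$, and $\nabla Q(0)=\nabla G_j(X_k)$. In terms of the components of $H_k$ in the chart, the blocks of $\bar H$ are
\[
\bar H_{uu}=A,\qquad\bar H_{u\omega}=\sigma\rho^{1-q}H_{vw},\qquad\bar H_{\omega\omega}=\sigma H_{ww}.
\]
By (H2) and Lemma~\ref{lem:start}, $\|H_k\|\le C\rho^{1-q}$. Hence $\bar H_{u\omega}$ and $\bar H_{\omega\omega}$ are $O(\tau\rho)$, and the upper bounds on $A$ follow from its definition. The matrix $\bar M\coloneqq\bar H+\operatorname{diag}(0,I)$ is positive definite by the coercivity requirement on $H_k$. In particular, $A>0$.

Put $t\coloneqq[\bar e+\nabla\bar e^\top P]_+$. We first show that $t>0$. If $t=0$, then
\[
\bar MP=-\frac{\tau q}{B}\nabla\bar f-(0,\omega-\bar y).
\]
We eliminate $P_\omega$ from this system. The positive Schur complement of $\bar M$, multiplied by $P_u$, equals $\tau q/B+O(\tau\rho)$, so $P_u>0$. The $\omega$-equation gives $\omega+P_\omega=O(\rho(1+P_u))$. By~\eqref{limit},
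\[
\bar e+\nabla\bar e^\top P=u^q+qu^{q-1}P_u+O(\rho(1+P_u))>0,
\]
which contradicts $t=0$.

Thus $t=\bar e+\nabla\bar e^\top P>0$. Up to errors of size $O(\rho(1+|P|))$, this identity and $\nabla Q(P)=0$ read
\[
t=u^q+qu^{q-1}P_u+b^\top(\omega+P_\omega),\qquad\omega+P_\omega=-tb,\qquad AP_u+qu^{q-1}t=\frac{\tau q}{B}.
\]
With errors of the same size, we obtain $Bt=u^q+qu^{q-1}P_u$ and~\eqref{Pu}. It follows that $|P|\le C+C\rho(1+|P|)$. Hence $P$ is bounded, and all the errors are $O(\rho)$. Equation~\eqref{Pu} also gives $|P_u|\le C/(1+A)$. This proves item~(i).

Since $\nabla Q(P)=0$, we have
\begin{align}\label{gradid}
-\nabla G_j(X_k)=\bar MP+(t-[\bar e]_+)\nabla\bar e,\qquad D=P^\top\bar MP+(t-[\bar e]_+)(t-\bar e).
\end{align}
The last product is nonnegative, and
\begin{align}\label{Mlow}
P^\top\bar MP\ge AP_u^2+\tfrac12|P_\omega|^2-C\rho^2P_u^2.
\end{align}
This proves item~(ii).

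Now let $\tau=1/2$, and put $\varpi=q^2u^{2q-2}/(BA+q^2u^{2q-2})\in(0,1)$. By~\eqref{Pu},
\[
Bt=(1-\varpi)u^q+\varpi\tau u^{1-q}+O(\rho)\ge c.
\]
As $\bar e$ is bounded, it follows that
\[
(t-[\bar e]_+)(t-\bar e)\ge\frac{t}{t+|\bar e|}(t-\bar e)^2\ge c(\nabla\bar e^\top P)^2.
\]
By~\eqref{limit}, we also have $P_u^2\le C((\nabla\bar e^\top P)^2+|P_\omega|^2)$. Together with~\eqref{gradid} and~\eqref{Mlow}, these inequalities give $D\ge c|P|_A^2$. Finally, $|t-[\bar e]_+|\le C|P|$, so~\eqref{gradid} yields $|\partial_\omega G_j|\le C|P|$ and $|\partial_uG_j|\le A|P_u|+C|P|$. This proves item~(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
The problem has no KKT point, and $r\ge\sqrt{2J}$. Hence $r$ has a positive minimum on $\M\times Y\times Z$. Each update (U1) halves $\phi_k$ or $\psi_k$, and $\Phi_\theta,\Psi_\theta\ge\theta r$. The number of these updates is therefore at most some $n_0$ that does not depend on $x_0$ or $\sigma_0$.

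As long as $\sigma_k$ stays below a fixed bound, we have
\[
|\sigma_kF_k-J|\le C\sigma_k(1+\sqrt J)\le C'\sigma_k(1+J).
\]
By the first inequality, each $F_k$ has compact sublevel sets. If there were only finitely many updates, the run would be bounded, contrary to~\cite[Proposition~4.2]{YO}. Hence (U2) is performed infinitely often, and $\sigma_k\to0$.

The updates divide the run into blocks on which $F_k$ and $\sigma_k=\sigma$ are fixed. Let $k\le k''$ be indices of one block, including its endpoint. If $C'\sigma\le1/2$, then the monotonicity of the merit function gives
\[
1+J(x_{k''})\le\frac{1+C'\sigma}{1-C'\sigma}\,(1+J(x_k))\le\exp(4C'\sigma)\,(1+J(x_k)).
\]
The sum of $\sigma$ over all blocks is at most $(n_0+2)\sigma_0$. It follows that $J(x_k)$ converges to a limit $J_\infty$ and that the run is bounded. At each update (U2), we have $\|\grad J(x_{k+1})\|\le\sigma_k\gamma_k+C\sigma_k$. Thus $J_\infty$ is a critical value of $J$. If $J_\infty=0$, then $x_k\to x^*$, and otherwise $\inf_kr_k>0$. This proves items~(i) and~(ii).

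For small $\sigma_0$, we also obtain
\[
1+J_\infty\le\exp\big(4C'(n_0+2)\sigma_0\big)\,(1+J(x_0)).
\]
To prove item~(iii), it therefore suffices to show that $J$ has no infeasible stationary point near $x^*$. In the chart of Section~\ref{sec:rates}, such a point would satisfy $e>0$, $w=-e\,\partial_we$, and $\partial_ve=0$. By~\eqref{exp-e}, we would have $v^q=e(B+o(1))$ as the point approaches $x^*$. Then $v\ne0$ and $|w|=O(|v|^q)$, so $\partial_ve=qv^{q-1}(1+o(1))\ne0$. This is a contradiction.
\end{proof}

\end{document}
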